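# Adjustment Identification Error: Linear Growth for Parents, Exponential Growth for Ancestors and the Oset

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment identification distances count the causal effects that a learned graph gets wrong, but do not say how wrong they are. We determine how large the total squared bias can be when a graph on $p$ nodes has $k$ wrong edges and the data follow a linear model with bounded condition number. The worst case is $\Theta(k)$ for parent adjustment. Once the bound on the condition number exceeds an absolute constant, it is $2^{\Theta(k)}$ for ancestor adjustment and $p\,2^{\Theta(k)}$ for optimal adjustment, for $k$ up to order $\log p$. Even if the learned causal order is correct, one missing edge can make optimal adjustment misreport $\Omega(p)$ effects by a constant. The same holds for every adjustment strategy whose variance is within a bounded factor of optimal. Finally, we modify ancestor adjustment so that its distance has the same zeros and its error is $O(k)$, a rate that no identification strategy can improve.

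## 1 Introduction

A causal graph learned from data usually contains mistakes, and these carry over to the effects inferred from it. Henckel, Würtzen, and Weichwald (2024) measure this by fixing an identification strategy and counting the treatment–outcome pairs for which it returns an incorrect formula. Adjusting for parents gives the Parent-AID, which is the structural intervention distance of Peters and Bühlmann (2015).

They propose two refinements. The Ancestor-AID vanishes whenever the learned graph respects the true causal order. The Oset-AID uses the adjustment set of smallest asymptotic variance. In their simulations, deleting one true edge produces fewer mistakes on average under either refinement than under parent adjustment.

We ask how far these guarantees can be extended. Ideally, a strategy would be exact under a correct order, statistically efficient, and nearly exact when few edges are wrong.

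Earlier work on wrong graphs falls into two groups. The first is graphical. Peters and Bühlmann (2015) and Scutari et al. (2026) bound the Parent-AID in terms of the structural Hamming distance (SHD). Taeb et al. (2025) and Ahn et al. (2026) study how much a graph can change before a given adjustment set becomes invalid, and the latter also compute bias profiles for a single query.

The second group is numerical. It includes distances between interventional distributions (Peyrard and West, 2021; Dhanakshirur et al., 2023) and the sensitivity of a correct formula to perturbed inputs (Schulman and Srivastava, 2016). Closest to our question, Henckel, Perković, and Maathuis (2022, supplement) observe in simulations that graph estimation errors affect the Oset more than other adjustment sets. We know of no earlier worst-case rates for the total bias in terms of the number of wrong edges.

**Contribution.** We prove the following upper and lower bounds on the total squared bias. The condition number is at most a fixed $\kappa>1$, and constant factors may depend on $\kappa$.

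| Strategy | $\mathrm{SHD}\le k$ | $\mathrm{SHD}\le k$, order respected | Any guess |
|---|---|---|---|
| Parent | $\Theta(k)$ | $\Theta(k)$ | $\Theta(p)$ |
| Ancestor | $2^{\Theta(k)}$ | $0$ | $\Theta(p)$ |
| Oset | $p\,2^{\Theta(k)}$ | $\Theta(kp)$ | $\Theta(p^2)$ |
| Closure (Section 4.4) | $\Theta(k)$ | $0$ | $\Theta(p)$ |

The two exponential entries hold for $\kappa\ge2^{16}$ and $1\le k\le(\log_2p)/10$. The others hold for every $\kappa>1$ and $1\le k\le p/10$. We also prove two impossibility results. No strategy that is exact under a correct order has a stable *count* of wrong effects, and no nearly efficient adjustment strategy avoids the factor $p$.

Three ideas come from elsewhere. Adjusting for some confounders can expose the bias of others that they were offsetting (Steiner and Kim, 2016; Middleton et al., 2016). In network coding, cancellation lets a few edges serve many source–sink pairs (Adler et al., 2006). The product of successive residual variances does not depend on the variable order, a fact used in score-based structure learning (e.g. van de Geer and Bühlmann, 2013).

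## 2 Preliminaries

We consider a true directed acyclic graph (DAG) $\mathcal G$ and a guessed DAG $\mathcal H$ on the same $p$ nodes. Nodes represent random variables, and every node is its own ancestor and descendant.

**Wrong edges.** The SHD counts the node pairs whose connection differs between $\mathcal G$ and $\mathcal H$. An edge $U\to V$ of $\mathcal G$ is *missing* if $\mathcal H$ does not contain it with this orientation. Let $\mathbf S$ be the set of nodes with a missing incoming edge, and let $s=|\mathbf S|\le\mathrm{SHD}$. We say that $\mathcal H$ *respects the order* of $\mathcal G$ if $U\in\mathrm{An}(V,\mathcal H)$ for every edge $U\to V$ of $\mathcal G$.

**Linear models.** A linear model compatible with $\mathcal G$ is given by $X=BX+\varepsilon$. Here $B_{VU}=0$ unless $U\to V$ is in $\mathcal G$, and the errors are independent centered Gaussians with variances $\omega_V>0$. The total effect of $T$ on $Y$ is the entry $\tau_{YT}$ of $\tau=(I-B)^{-1}$. The model is *$\kappa$-conditioned* if the eigenvalues of $\Sigma=\mathrm{Cov}(X)$ are within a factor $\kappa$ of each other.

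We write $\beta_{YT\cdot\mathbf Z}$ for the coefficient of $T$ in the population regression of $Y$ on $T$ and $\mathbf Z$. We write $v(T,\mathbf Z)$ for the residual variance of $T$ given $\mathbf Z$.

**Strategies.** An identification strategy $\mathcal I$ maps $(\mathcal H,T,Y)$ to a formula in the observational density $f$. All strategies are assumed sound and complete: the formula equals $f(y\mid\mathrm{do}(t))$ in every model compatible with $\mathcal H$. The distance $d^{\mathcal I}(\mathcal G,\mathcal H)$ counts the pairs whose formula fails in some model compatible with $\mathcal G$.

An *adjustment strategy* always returns either an adjustment formula or $f(y)$. Henckel et al. (2024) consider three:

- $\mathcal I_P$ adjusts for $\mathrm{Pa}(T,\mathcal H)$, unless this set contains $Y$.
- $\mathcal I_A$ adjusts for $\mathrm{An}(T,\mathcal H)\setminus\{T\}$ if $Y\in\mathrm{De}(T,\mathcal H)$.
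- $\mathcal I_O$ adjusts for the Oset $\mathbf O(T,Y,\mathcal H)$ if $Y\in\mathrm{De}(T,\mathcal H)$.

In the remaining cases they return $f(y)$. The *causal nodes* are the nodes other than $T$ on directed paths from $T$ to $Y$. The Oset consists of their parents that are not descendants of $T$. No valid adjustment set contains a descendant of a causal node (Perković et al., 2018).

## 3 Identification Error

We attach a size to each mistake counted by an identification distance. Proofs are in Appendix B.

### 3.1 Framework

**Definition 1 (Identification Error).** Fix a linear model compatible with $\mathcal G$ and evaluate the formula $\mathcal I(\mathcal H,T,Y)$ on its observational density. Let $\hat\tau_{YT}$ be the resulting mean at $t=1$ minus the mean at $t=0$. The *identification error* is
$$e^{\mathcal I}=\sum_{T\ne Y}(\hat\tau_{YT}-\tau_{YT})^2 .$$

Adjusting for $\mathbf Z$ gives $\hat\tau_{YT}=\beta_{YT\cdot\mathbf Z}$, and returning $f(y)$ gives $\hat\tau_{YT}=0$. We abbreviate the three errors by $e^P$, $e^A$, and $e^O$. Only pairs counted by $d^{\mathcal I}$ contribute, and at most $e^{\mathcal I}/\delta^2$ of them are wrong by $\delta$ or more.

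### 3.2 General Properties

The Parent-AID is at most $2(p-1)\,\mathrm{SHD}$. No distance that shares the order guarantee of the Ancestor-AID has a comparable bound.

**Proposition 2 (Reflecting Causal Order Makes the Count Unstable).** *Suppose that $d^{\mathcal I}(\mathcal G,\mathcal H)=0$ whenever $\mathcal H$ respects the order of $\mathcal G$. Then for every $p\ge3$ there are DAGs with $\mathrm{SHD}=2$ and $d^{\mathcal I}(\mathcal G,\mathcal H)\ge\binom{p-1}{2}$.*

For such strategies, we can only hope that the mistakes are small. The next result sets the benchmark.

**Proposition 3 (Linear Error is Unavoidable).** *Let $\kappa>1$, $\rho=(\kappa-1)/(\kappa+1)$, and $p\ge3k$. There are DAGs with $\mathrm{SHD}=k$ and a $\kappa$-conditioned model in which $e^{\mathcal I}\ge2\rho^2k$ for every strategy $\mathcal I$. There is also such an instance in which $\mathcal H$ respects the order of $\mathcal G$ and $e^P\ge\rho^2k$.*

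## 4 Adjustment Errors

All upper bounds below hold for all DAGs $\mathcal G,\mathcal H$ and all $\kappa$-conditioned models compatible with $\mathcal G$. We set
$$\gamma=\kappa(1+\kappa)^s .$$

### 4.1 Parent Adjustment Error

Parent adjustment meets the benchmark, and superfluous edges do not enter the bound.

**Proposition 4 (Parent Error is Linear).** $e^P\le\min\{\kappa(4+\ln\kappa)s,\ 4\kappa p\}$.

### 4.2 Ancestor Adjustment Error

Ancestor adjustment reports a zero effect whenever $\mathcal H$ has no directed path from $T$ to $Y$. Each missing edge has bounded weight, and the vectors of total effects into and out of it have bounded norm. One might therefore expect $k$ missing edges to hide a squared effect of at most $O(k)$. This is false.

**Proposition 5 (Ancestor Error is Exponential).**

*(a) $e^A\le\min\{\kappa(4+\ln\kappa+\gamma)s,\ 5\kappa p\}$.*

*(b) Let $d\ge16$ and $k\ge1$ be integers, and let $n\ge4d^k$ be a power of two. There is a $64d^2$-conditioned model on $(k+1)n+2k$ nodes such that deleting $k$ edges from its DAG gives*
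$$e^A\ge\tfrac34\,(d/16)^k .$$

The example is a sequence of layers joined by expander graphs. Each expander amplifies the average of a layer and contracts all other directions. A bypass through a single edge cancels the average, which keeps the model well conditioned at any depth. The guess omits these $k$ edges. Most first-layer nodes then have no path to a given last-layer node, although the paths through the bypasses give them a nonzero effect.

In this example the individual effects are small. They can be large if the condition number grows polynomially in $k$.

**Proposition 6 (Exponentially Many Large Effects Can Be Missed).** *For every even $k\ge2$ there is a $135^2(k+1)^2$-conditioned model with the following property. After deleting $k$ edges from its DAG, both $\mathcal I_A$ and $\mathcal I_O$ report zero for $2^{k/2+1}$ effects of absolute value at least $3/4$.*

By Proposition 4, parent adjustment makes only $O(k^3\log k)$ mistakes of this size on the same instance.

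### 4.3 Oset Adjustment Error

Parent and ancestor adjustment use one adjustment set per treatment, which limits their error to $O(1)$ per treatment. The Oset also depends on the outcome. For each pair separately, it can remove the confounders of one sign and leave confounders of the other sign.

**Proposition 7 (Oset Error Gains a Factor $p$).**

*(a) If $\mathcal H$ respects the order of $\mathcal G$, then $e^O\le\kappa^3sp$.*

*(b) For every $\kappa>1$ there is a $\delta>0$ such that the following holds whenever $1\le k\le p/10$. There is a $\kappa$-conditioned model on $p$ nodes and a guess, obtained by deleting $k$ edges, that respects the order and for which $\mathcal I_O$ misreports at least $kp/10$ effects by at least $\delta$.*

In this example the Ancestor-AID is zero and $e^P=O(k)$. One cannot repair the Oset by conceding a bounded factor in variance.

To state this, recall that least squares with a valid set $\mathbf Z$ has asymptotic variance $v(Y,\mathbf Z\cup\{T\})/v(T,\mathbf Z)$. Call an adjustment strategy *nearly efficient* if, for each $\mathcal H$ and each pair with $Y\in\mathrm{De}(T,\mathcal H)$, the ratio of its asymptotic variance to that of the Oset is bounded over all linear models compatible with $\mathcal H$. The bound may depend on $\mathcal H$.

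**Corollary 8 (Efficient Adjustment Cannot Be Stable).** *Proposition 7(b) holds for every nearly efficient adjustment strategy in place of $\mathcal I_O$.*

Without a correct order, the factor $p$ and the exponential growth occur together.

**Proposition 9 (The Two Amplifications Multiply).**

*(a) $e^O\le\min\{10\kappa^2\gamma^2sp,\ 4\kappa p^2\}$.*

*(b) For $d,k,n$ as in Proposition 5(b), there is a $64d^2$-conditioned model on $(k+3)n+2k$ nodes such that deleting $k$ edges from its DAG gives*
$$e^O\ge\tfrac{n}{25}\,(d/16)^k .$$

**Corollary 10 (Logarithmically Many Edges Nearly Attain the Maximum).** *If $\kappa\ge2^{16}$ and $1\le k\le(\log_2p)/10$, then $k$ deleted edges can give $e^A\ge\frac342^k$, and they can give $e^O\ge p\,2^k/(50(k+4))$. Moreover, for every $\epsilon>0$ there is a $\kappa$ such that at most $\log_2p$ deleted edges can give $e^A\ge p^{1-\epsilon}$, respectively $e^O\ge p^{2-\epsilon}$, for infinitely many $p$.*

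### 4.4 Closure Adjustment Error

The exponential term in Proposition 5 comes entirely from the pairs that $\mathcal I_A$ sets to zero. We can remove it by estimating the effects between nodes that the guess leaves unordered.

**Definition 11 (Closure Adjustment Strategy and Distance).** The strategy $\mathcal I_C$ returns $f(y)$ if $Y\in\mathrm{An}(T,\mathcal H)$ and otherwise adjusts for $\mathrm{An}(T,\mathcal H)\setminus\{T\}$. We call its distance the *Closure-AID* and its error $e^C$.

**Corollary 12 (Closure Adjustment Reflects Causal Order and is Stable).** *The Closure-AID is zero if and only if $\mathcal H$ respects the order of $\mathcal G$. If $r$ nodes have a parent in $\mathcal G$ that is not their ancestor in $\mathcal H$, then $r\le s$ and*
$$e^C\le\min\{\kappa(4+\ln\kappa)r,\ 4\kappa p\}.$$

By Proposition 3, the linear rate is optimal among all strategies, including those that do not use adjustment. The adjustment set depends only on $T$, so the verifier of Henckel et al. (2024) computes the Closure-AID in $O(p(p+m))$ time for graphs with $m$ edges.

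For a learned total order, $\mathcal I_C$ coincides with their order strategy. Its error is therefore at most a constant times the number of true edges that point backwards, which is the order divergence of Rolland et al. (2022).

## 5 Discussion

Counting mistakes and measuring them can rank strategies differently. Exactness under a correct order is compatible with the optimal error rate, but not with a stable count. Near efficiency of adjustment is not compatible with the optimal error rate.

Our results concern worst-case bias. They do not describe typical graphs or sampling variance, and closure adjustment does incur variance on pairs that $\mathcal I_A$ sets to zero. Some examples use edges of weight zero for convenience. By continuity, generic nonzero weights give the same results with an arbitrarily small loss in the constants. Exponential growth does require weights of both signs: for nonnegative weights, all upper bounds hold with $\gamma=\kappa$ (Lemma 14).

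Two questions remain open. We do not know whether exponential growth occurs for every $\kappa>1$. We also do not know whether Proposition 6, whose example is doubly exponentially large in $k$, holds with a constant condition number.

## A Additional Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Multiplying all variables by one constant changes no effect or regression coefficient. In Lemmas 13 and 14 and in all upper bounds, we therefore assume $I\preceq\Sigma\preceq\kappa I$. In lower bounds, we may pad an example with isolated nodes whose variance is an eigenvalue of $\Sigma$.

**Residuals.** For $T\notin\mathbf Z$, let $R(T,\mathbf Z)$ be the residual of $T$ given $\mathbf Z$, divided by $v(T,\mathbf Z)$.

**Lemma 13 (One Adjustment Set Causes Bounded Error).** *Let $R=R(T,\mathbf Z)$ and $v=v(T,\mathbf Z)$.*

*(a) If $U=c^\top X$, then $\|c\|^2\le\mathrm{Var}\,U$ and $\sum_Y\mathrm{Cov}(Y,U)^2\le\kappa\,\mathrm{Var}\,U$.*

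*(b) We have $1\le v\le\kappa$ and $\mathrm{Var}\,R=1/v\le1$. Further, $\mathrm{Cov}(Y,R)$ equals $1$ for $Y=T$, equals $0$ for $Y\in\mathbf Z$, and equals $\beta_{YT\cdot\mathbf Z}$ otherwise.*

*(c) We have $1\le\omega_T\le\kappa$, $\tau_{YT}=\mathrm{Cov}(Y,\varepsilon_T/\omega_T)$, and $\|\tau\|^2\le\kappa$. Each row of $B$ has squared norm at most $\kappa$.*

*(d) The quantity $\Delta(T,\mathbf Z)=\sum_Y(\mathrm{Cov}(Y,R)-\tau_{YT})^2$ is at most $4\kappa$. If $\mathrm{Pa}(T,\mathcal G)\subseteq\mathbf Z$, it is at most $\kappa\ln(\omega_T/v)$.*

*Proof.* Part (a) follows from $I\preceq\Sigma$ and $\Sigma^2\preceq\kappa\Sigma$.

The residual has coefficient $1$ on $T$ and variance at most $\mathrm{Var}\,T$, so $1\le v\le\kappa$. The rest of (b) is the Frisch–Waugh formula.

For (c), note that $\varepsilon_T$ is the residual of $T$ given its true parents. Parts (b) and (a) then bound $\omega_T$ and row $T$ of $B$. With $\Omega=\mathrm{diag}(\omega)$, we have $\mathrm{Cov}(X,\varepsilon)=\tau\Omega$ and $\tau\tau^\top\preceq\tau\Omega\tau^\top=\Sigma$.

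Parts (a)–(c) give $\Delta\le\kappa\,\mathrm{Var}(R-\varepsilon_T/\omega_T)\le4\kappa$. If $\mathbf Z$ contains the true parents, then $\mathrm{Cov}(R,\varepsilon_T)=1$ by (b). Hence
$$0\le\mathrm{Var}\Big(R-\frac{\varepsilon_T}{\omega_T}\Big)=\frac1v-\frac1{\omega_T}\le1-\frac v{\omega_T}\le\ln\frac{\omega_T}v.\qquad\square$$

**Truncated model.** Let $B'$ be $B$ with the rows in $\mathbf S$ set to zero, and let $\tau'=(I-B')^{-1}$. All nonzero entries of $B'$ belong to edges of $\mathcal H$, so $\tau'_{YT}=0$ unless $Y\in\mathrm{De}(T,\mathcal H)$.

**Lemma 14 (Truncation Costs at Most an Exponential Factor).** *We have $\|\tau'\|^2\le\gamma$ and $\|\tau-\tau'\|_F^2\le\gamma\kappa s$. If $B$ is entrywise nonnegative, both bounds hold with $\kappa$ in place of $\gamma$.*

*Proof.* Let $Q=(I-B')\tau$. Its rows in $\mathbf S$ are those of $\tau$, and its other rows are those of $I$. Thus $\|Q\|^2\le1+\kappa$. On the common kernel of the rows in $\mathbf S$ we have $\|Qx\|\le\|x\|$, so at most $s$ singular values exceed $1$. Since $\det Q=1$, the smallest singular value is at least $(1+\kappa)^{-s/2}$. Now $\tau'=\tau Q^{-1}$ gives the first bound. For nonnegative $B$, we have $0\le\tau'\le\tau$ entrywise and hence $\|\tau'\|^2\le\kappa$.

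Finally, $\tau-\tau'=\tau'(Q-I)$, and $Q-I$ has at most $s$ nonzero rows, each of squared norm at most $\kappa$. $\square$

**Amplifiers.** Consider layers $\mathbf X_0,\dots,\mathbf X_k$ of sizes $n_0,\dots,n_k$, and let $u_\ell=n_\ell^{-1/2}(1,\dots,1)^\top\in\mathbb R^{n_\ell}$. Fix $\theta\le1\le a$. For $1\le\ell\le k$, let
$$F_\ell=a_\ell u_\ell u_{\ell-1}^\top+E_\ell,\qquad E_\ell u_{\ell-1}=0,\quad u_\ell^\top E_\ell=0,\quad\|E_\ell\|\le\theta,\quad0<a_\ell\le a.$$
The *amplifier* has unit error variances, $2k$ further nodes $C_\ell,C'_\ell$, and the equations $\mathbf X_0=\varepsilon_0$ and
$$
\begin{aligned}
C_\ell&=\sqrt{a_\ell}\,u_{\ell-1}^\top\mathbf X_{\ell-1}+\varepsilon_{C_\ell},\\
C'_\ell&=C_\ell+\varepsilon_{C'_\ell},\\
\mathbf X_\ell&=F_\ell\mathbf X_{\ell-1}-\sqrt{a_\ell}\,u_\ell C'_\ell+\varepsilon_\ell .
\end{aligned}
$$
Let $\mathcal G$ consist of the edges of nonzero weight, and obtain $\mathcal H$ by deleting the $k$ edges $C_\ell\to C'_\ell$. In $\mathcal H$ the nodes $C_\ell$ have no children, so directed paths between layers use only edges given by the $F_\ell$.

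**Lemma 15 (Amplifiers are Well Conditioned).** *Let $g=\sum_{j=0}^k\theta^j$. Then $\|I-B\|\le5a$ and $\|\tau\|\le9ga$. If $T\in\mathbf X_0$, $Y\in\mathbf X_k$, and $Y\notin\mathrm{De}(T,\mathcal H)$, then*
$$\tau_{YT}=-\frac{a_1\cdots a_k}{\sqrt{n_0n_k}} .$$

*Proof.* Split $B$ into the edges between layers, the edges into the $C_\ell$, the edges into the $C'_\ell$, and the edges out of the $C'_\ell$. Within each part, different values of $\ell$ use disjoint rows and columns. The parts therefore have norms at most $a$, $\sqrt a$, $1$, and $\sqrt a$, which gives $\|I-B\|\le5a$.

Substituting the first two equations into the third yields
$$\mathbf X_\ell=E_\ell\mathbf X_{\ell-1}+\xi_\ell,\qquad\xi_\ell=\varepsilon_\ell-\sqrt{a_\ell}\,u_\ell(\varepsilon_{C_\ell}+\varepsilon_{C'_\ell}).\tag{1}$$
Set $\xi_0=\varepsilon_0$ and regard $\varepsilon$ as a fixed unit vector. Cauchy–Schwarz gives $\|\xi\|\le\sqrt{1+2a}\le\sqrt{3a}$. By (1), the vector of all layers is $\sum_{j=0}^kE^j\xi$, where $E$ is a block shift of norm at most $\theta$. This vector has norm at most $g\sqrt{3a}$. The vectors $(C_\ell)_\ell$ and $(C'_\ell)_\ell$ then have norms at most $\sqrt3ga+1$ and $\sqrt3ga+2$. Altogether, $\|\tau\varepsilon\|\le3\sqrt3ga+3\le9ga$.

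By (1) and the orthogonality conditions, the matrix of effects of $\mathbf X_0$ on $\mathbf X_k$ is
$$E_k\cdots E_1=F_k\cdots F_1-a_1\cdots a_k\,u_ku_0^\top .$$
The $(Y,T)$ entry of $F_k\cdots F_1$ vanishes if $Y\notin\mathrm{De}(T,\mathcal H)$. $\square$

With unit error variances, the condition number of $\Sigma$ equals $\|I-B\|^2\|\tau\|^2$.

**Three families of matrices.**

1. *Expanders.* For every $d\ge3$ and every $n\ge2$, some sum of $d$ permutation matrices of order $n$ has second largest singular value at most $2\sqrt{d-1}$ (Marcus et al., 2018).
2. *Inclusion matrices.* Let $1\le q<t<n$. The inclusion matrix of $q$-subsets in $t$-subsets of an $n$-set has nonzero squared singular values $\binom{t-j}{q-j}\binom{n-q-j}{t-q}$ for $0\le j\le\min\{q,n-t\}$. The value for $j=0$ is simple and belongs to the constant vectors (see Godsil and Meagher, 2016, Chapter 6). The ratio of the two largest singular values is thus $\sqrt{t(n-q)/(q(n-t))}$.
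3. *Hadamard matrices.* For $n=2^m$ and $i,j\in\mathbb F_2^m$, let $h_{ij}=(-1)^{\langle i,j\rangle}/\sqrt n$. The matrix $(h_{ij})$ is orthogonal. The set $J_i=\{j:h_{ij}>0\}$ is a subspace of codimension at most one, so $|J_i|\ge n/2$ and $|J_i\cap J_l|\ge n/4$.

## B Proofs

**Proof of Proposition 2.** Let $\mathcal G$ be $V_1\to\dots\to V_p$, and let $\mathcal H$ be $V_p\to V_1\to\dots\to V_{p-1}$. Their SHD is $2$. By assumption, the formulas obtained from $\mathcal H$ are correct in its transitive closure $\mathcal K$, which is a complete DAG.

Consider the model for $\mathcal G$ with all weights and error variances equal to $1$. Its observational density also arises from a linear model compatible with $\mathcal K$. For $i<j<p$, the reported effect of $V_i$ on $V_j$ is therefore the coefficient of $V_i$ in
$$\mathbb E[V_j\mid V_1,\dots,V_i,V_p]=\frac{p-j}{p-i}V_i+\frac{j-i}{p-i}V_p .$$
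The true effect is $1$, so all $\binom{p-1}2$ formulas are incorrect in $\mathcal G$. $\square$

**Proof of Proposition 3.** Take $k$ independent pairs $(U_i,V_i)$ with unit variances and correlation $\rho$, generated by edges $U_i\to V_i$. The condition number is $\kappa$. Let $\mathcal H$ reverse all edges. The density also arises from a linear model for $\mathcal H$, so every strategy reports $0$ for the effect of $U_i$ on $V_i$ and $\rho$ for the reverse effect. Each pair contributes $2\rho^2$.

For the second claim, add independent nodes $M_i$ and paths $U_i\to M_i\to V_i$ of weight zero to $\mathcal G$. Let $\mathcal H$ consist of these paths. It respects the order, and parent adjustment reports $\beta_{U_iV_i\cdot M_i}=\rho$ for a zero effect. $\square$

**Proof of Proposition 4.** By Lemma 13, $e^P=\sum_T\Delta(T,\mathrm{Pa}(T,\mathcal H))\le4\kappa p$. The nodes in $\mathbf S$ contribute at most $4\kappa s$.

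Fix a topological order of $\mathcal H$, and let $w_T$ be the residual variance of $T$ given all its predecessors. Then $w_T\le v(T,\mathrm{Pa}(T,\mathcal H))$ and $\prod_Tw_T=\det\Sigma=\prod_T\omega_T$. For $T\notin\mathbf S$, the guessed parents include the true ones. Lemma 13 thus gives
$$\sum_{T\notin\mathbf S}\Delta(T,\mathrm{Pa}(T,\mathcal H))\le\kappa\sum_{T\notin\mathbf S}\ln\frac{\omega_T}{w_T}=\kappa\sum_{T\in\mathbf S}\ln\frac{w_T}{\omega_T}\le\kappa s\ln\kappa.\qquad\square$$

**Proof of Proposition 5.** (a) On pairs with $Y\in\mathrm{De}(T,\mathcal H)$, the strategy agrees with parent adjustment in the transitive closure of $\mathcal H$. Passing to the closure does not increase $s$, so Proposition 4 bounds the contribution of these pairs. On all other pairs, $\hat\tau_{YT}=0=\tau'_{YT}$. They contribute at most $\|\tau-\tau'\|_F^2\le\gamma\kappa s$, and also at most $\|\tau\|_F^2\le\kappa p$.

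(b) Let $A$ be an expander matrix of degree $d$ and order $n$. Use the amplifier with $F_\ell=A/(4\sqrt d)$ for all $\ell$. Then $a_\ell=a=\sqrt d/4\ge1$, and we may take $\theta=1/2$, so $g\le2$. By Lemma 15, the condition number is at most $(90a^2)^2\le64d^2$.

In $\mathcal H$, each node of $\mathbf X_k$ has at most $d^k\le n/4$ ancestors in $\mathbf X_0$. Hence $\mathcal I_A$ reports zero for at least $3n^2/4$ effects that equal $-a^k/n$. This gives $e^A\ge\frac34a^{2k}=\frac34(d/16)^k$. $\square$

**Proof of Proposition 6.** Let $n=2^{k/2+1}$, and let $q_0,\dots,q_k$ be the sequence
$$1,\ 2,\ 4,\ \dots,\ n/2,\ n-n/4,\ \dots,\ n-2,\ n-1 ,$$
which doubles up to $q_{k/2}=n/2$ and satisfies $q_{k-\ell}=n-q_\ell$. Index $\mathbf X_\ell$ by the $q_\ell$-subsets of $\{1,\dots,n\}$. Let $F_\ell$ be the inclusion matrix between consecutive layers, scaled so that its second largest singular value is $1$. Then $\theta=1$ and
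$$a_\ell^2=\frac{q_\ell/(n-q_\ell)}{q_{\ell-1}/(n-q_{\ell-1})}\le3,\qquad a_1\cdots a_k=n-1 .$$
Lemma 15 with $a=\sqrt3$ and $g=k+1$ bounds the condition number by $(135(k+1))^2$.

Directed paths between layers in $\mathcal H$ follow inclusion, so none leads from $\{i\}$ to its complement. Both strategies report zero for these $n$ pairs. By Lemma 15, each true effect is $-(n-1)/n$, and $n\ge4$. $\square$

**Proof of Proposition 7.** (a) Effects on non-descendants in $\mathcal H$ are zero and are reported correctly. Fix $T$, let $\mathbf D=\mathrm{De}(T,\mathcal H)\setminus\{T\}$, and let $\mathbf N$ be the complement of $\mathbf D$. Since the order is respected, $\mathcal G$ has no edge from $\mathbf D$ to $\mathbf N$, and all true children of $T$ lie in $\mathbf D$. For $Y\in\mathbf D$, therefore,
$$Y=\sum_{V\in\mathbf D}\sum_{W\in\mathbf N}\tau_{YV}B_{VW}W+\tau_{Y\mathbf D}\,\varepsilon_{\mathbf D}.\tag{2}$$
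The coefficient of $T$ is $\tau_{YT}$, and $\varepsilon_{\mathbf D}$ is independent of $X_{\mathbf N}$.

Let $\mathbf O=\mathbf O(T,Y,\mathcal H)\subseteq\mathbf N$ and $R=R(T,\mathbf O)$. If $V\in\mathbf D$ and $\tau_{YV}\ne0$, then $V$ is a causal node in $\mathcal H$. If also $V\notin\mathbf S$, then its true parents in $\mathbf N\setminus\{T\}$ belong to $\mathbf O$ and are uncorrelated with $R$. Taking the covariance of (2) with $R$ gives
$$\hat\tau_{YT}-\tau_{YT}=K_{Y\cdot}\,\mathrm{Cov}(X_{\mathbf N\setminus\{T\}},R),\qquad K=\tau_{\mathbf D,\,\mathbf S\cap\mathbf D}\,B_{\mathbf S\cap\mathbf D,\,\mathbf N\setminus\{T\}} .$$
The covariance vector depends on $Y$, but its squared norm is at most $\kappa$ by Lemma 13. The matrix $K$ does not depend on $Y$, and $\|K\|_F^2\le\kappa\cdot\kappa s$. Each treatment thus contributes at most $\kappa^3s$.

(b) Choose $n=2^m$ with $p/10<n\le p/5$, and a set $L\subseteq\mathbb F_2^m$ of size $k$. Use the $3n+2k\le p$ nodes $Z_j,T_i,M_i,W_l,Y_l$, where $i,j\in\mathbb F_2^m$ and $l\in L$. The guess $\mathcal H$ has the edges

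- $Z_j\to W_l$, $Z_j\to T_i$, $W_l\to T_i$, $T_i\to M_i$, and $M_i\to Y_l$ for all $i,j,l$;
- $Z_j\to M_i$ for $j\notin J_i$, and $Z_j\to Y_l$ for $j\notin J_l$.

The true graph has the $k$ additional edges $W_l\to Y_l$. The paths $W_l\to T_i\to M_i\to Y_l$ show that $\mathcal H$ respects its order. Take unit error variances and
$$T_i=b\sum_jh_{ij}Z_j+\varepsilon_{T_i},\qquad W_l=b\sum_jh_{lj}Z_j+\varepsilon_{W_l},\qquad Y_l=bW_l+\varepsilon_{Y_l},$$
with all other weights zero. Then $\|B\|\le\sqrt2b$. For $b<1/\sqrt2$, the condition number is at most $((1+\sqrt2b)/(1-\sqrt2b))^2$. Fix $b>0$ so that this is less than $\kappa$.

The causal nodes for $(T_i,Y_l)$ in $\mathcal H$ are $M_i$ and $Y_l$. With $J=J_i\cap J_l$, we obtain
$$\mathbf O(T_i,Y_l,\mathcal H)=\{Z_j:j\notin J\}\cup\{M_{i'}:i'\ne i\}.$$
Each $M_{i'}$ is independent of all other variables, so the residual of $T_i$ given this set is $bn^{-1/2}\sum_{j\in J}Z_j+\varepsilon_{T_i}$. Writing $x=|J|/n\ge1/4$, we get
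$$\hat\tau_{Y_lT_i}=\frac{b^3x}{1+b^2x}\ge\frac{b^3}5=:\delta .$$
The true effect is zero, and there are $kn\ge kp/10$ such pairs. $\square$

**Proof of Corollary 8.** Let $\mathcal H$ be the graph just constructed. Suppose the strategy uses the valid set $\mathbf Z$ for $(T_i,Y_l)$, and let $\mathbf O$ be the Oset. It suffices to show that $\mathbf Z=\mathbf O$. Validity excludes $M_i$ and all nodes $Y_{l'}$ from $\mathbf Z$. We use models for $\mathcal H$ with unit error variances in which all unspecified weights are zero, and let $t\to\infty$.

Suppose that $U\in\mathbf O\setminus\mathbf Z$. Put weight $t$ on one edge from $U$ to $M_i$ or $Y_l$, and weight $1$ on $M_i\to Y_l$. The asymptotic variance is $2$ for $\mathbf O$ and $2+t^2$ for $\mathbf Z$, which contradicts near efficiency.

Suppose that $U\in\mathbf Z\setminus\mathbf O$. Then $U$ is either a parent of $T_i$ or some $T_{i'}$. In the first case, put weight $t$ on $U\to T_i$. In the second, put weight $t$ on $W_l\to T_i$ and on $W_l\to T_{i'}$. In both cases $Y_l$ is independent of all other variables, $v(T_i,\mathbf O)=1+t^2$, and $v(T_i,\mathbf Z)\le2$. The variance ratio is again unbounded. $\square$

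**Proof of Proposition 9.** (a) By Lemma 13, all true and reported effects have absolute value at most $\sqrt\kappa$. Hence $e^O\le4\kappa p^2$.

For the other bound, let $\eta=(I-B')X$. Then $\eta_V=\varepsilon_V$ for $V\notin\mathbf S$ and $\eta_V=V$ for $V\in\mathbf S$. The two corresponding diagonal blocks of the positive semidefinite matrix $\mathrm{Cov}(\eta)$ have norm at most $\kappa$, so $\|\mathrm{Cov}(\eta)\|\le2\kappa$.

Fix $T$ and define $\mathbf D$ and $\mathbf N$ as in the proof of Proposition 7. Every nonzero entry of $\Gamma=\mathrm{Cov}(\eta_{\mathbf D},\eta_{\mathbf N})$ has its row in $\mathbf S\cap\mathbf D$ or its column in $\mathbf S\cap\mathbf N$. Thus $\Gamma$ has rank at most $s$, and $\|\Gamma\|_F^2\le4\kappa^2s$.

The graph $\mathcal H$ has no edge from $\mathbf D$ to $\mathbf N$. Hence $X_{\mathbf N}=\tau'_{\mathbf{NN}}\eta_{\mathbf N}$, and (2) holds with $\tau',B',\eta$ in place of $\tau,B,\varepsilon$. If $\tau'_{YV}B'_{VW}\neq0$ in that sum, then $V$ is a causal node in $\mathcal H$ and $W\in\mathbf O\cup\{T\}$. The coefficient of $T$ is $\tau'_{YT}$. By Lemma 13, we can write $R(T,\mathbf O)=c^\top X_{\mathbf N}$ with $\|c\|\le1$. Taking covariances gives
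$$\hat\tau_{YT}-\tau'_{YT}=\tau'_{Y\mathbf D}\,\Gamma\,(\tau'_{\mathbf{NN}})^\top c .$$
Applying Cauchy–Schwarz to each $Y$ separately, we obtain
$$\sum_{Y\in\mathbf D}(\hat\tau_{YT}-\tau'_{YT})^2\le\big\|\tau'_{\mathbf{DD}}\Gamma(\tau'_{\mathbf{NN}})^\top\big\|_F^2\le4\kappa^2\gamma^2s .$$
For all other outcomes, $\hat\tau_{YT}=\tau'_{YT}=0$. Summing over $T$ and using Lemma 14 gives
$$e^O\le8\kappa^2\gamma^2sp+2\gamma\kappa s\le10\kappa^2\gamma^2sp .$$

(b) Start from the amplifier in the proof of Proposition 5(b), and write $\mathbf X_0=(Z_j)_{j\in\mathbb F_2^m}$. Add the $2n$ nodes
$$T_i=\sum_jh_{ij}Z_j+\varepsilon_{T_i},\qquad M_i=\varepsilon_{M_i},$$
with unit error variances. To both graphs, add the edges $Z_j\to T_i$ and the following edges of weight zero:

- $T_i\to M_i$, and $Z_j\to M_i$ for $j\notin J_i$;
- an edge from each $M_i$ to each node of $\mathbf X_1$ and to each $C'_\ell$.

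Now $\|I-B\|\le5a+1\le6a$ and $\|\tau\|\le18a+3\le21a$. The condition number is at most $(126a^2)^2\le64d^2$.

Fix $i$ and $Y\in\mathbf X_k$. The non-descendants of $T_i$ in $\mathcal H$ are the $Z_j$, the node $C_1$, and the nodes $T_{i'},M_{i'}$ with $i'\ne i$. Neither $C_1$ nor any $T_{i'}$ is a parent of a causal node. A node $Z_j$ is such a parent exactly if $j\notin J_i$ or $Z_j$ reaches $Y$ along expander edges. The latter holds for at most $d^k\le n/4$ indices. Hence
$$\mathbf O(T_i,Y,\mathcal H)=\{Z_j:j\notin J\}\cup\{M_{i'}:i'\ne i\}$$
for a set $J\subseteq J_i$ with $x=|J|/n\ge1/4$.

The new nodes do not change the equations of the amplifier. Lemma 15 therefore gives $\mathrm{Cov}(Y,Z_j)=\tau_{YZ_j}=-a^k/n$ for $j\in J$. The residual of $T_i$ given the Oset is $n^{-1/2}\sum_{j\in J}Z_j+\varepsilon_{T_i}$, and so
$$|\hat\tau_{YT_i}|=\frac{a^k}{\sqrt n}\cdot\frac x{1+x}\ge\frac{a^k}{5\sqrt n}.$$
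The true effect is zero. Summing over the $n^2$ pairs gives $e^O\ge na^{2k}/25$. $\square$

**Proof of Corollary 10.** Take $d=32$, so that $64d^2=2^{16}$. Let $n$ be the largest power of two not exceeding $p/(k+4)$. Since $p\ge2^{10k}\ge4(k+4)32^k$, we have $n\ge4d^k$. Both examples fit into $(k+4)n\le p$ nodes, and $n>p/(2(k+4))$. The first claim follows from Propositions 5(b) and 9(b).

For the second, fix an integer $t>\max\{4,4/\epsilon\}$, set $d=2^t$ and $n=4d^k$, and let $k\to\infty$. Then $k\le\log_2p$, $p=O(n\log n)$, and $(d/16)^k=(n/4)^{1-4/t}$. The two lower bounds eventually exceed $p^{1-\epsilon}$ and $p^{2-\epsilon}$. $\square$

**Proof of Corollary 12.** The strategy $\mathcal I_C$ is parent adjustment in the transitive closure $\overline{\mathcal H}$. The Parent-AID vanishes exactly when the guess is a supergraph of the true DAG (Peters and Bühlmann, 2015). Since $\mathcal H\subseteq\overline{\mathcal H}$, the strategy is sound and complete. Its distance is zero exactly when $\mathcal G\subseteq\overline{\mathcal H}$, that is, when $\mathcal H$ respects the order of $\mathcal G$. Exactly $r\le s$ nodes have an incoming edge that is missing from $\overline{\mathcal H}$, so Proposition 4 gives the error bound. $\square$
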